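# On Wrapper Feature Selection: Exhaustive Search Needs Linearly Many Examples, Forward Search the Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples the wrapper model of feature selection needs when most of its $f$ features are irrelevant. Ng (1998) showed that $O(f)$ examples suffice if hold-out error is minimized over all feature subsets. He conjectured a true rate of $f^\alpha$ for some $\alpha\in(0,1]$, and left the exponent open. We show that the exponent depends on the search. For exhaustive search under label noise, $\alpha=1$. This holds for every training-error minimizer over linear discriminants, for every rotationally invariant learner whose predictions are not nearly constant, and, at a high enough noise rate, for any learner that does not itself ignore almost all of its features. For forward search with an additive learner, $\alpha=1/2$. Here $\sqrt f\,\mathrm{polylog}\,f$ examples keep the entire search path from overfitting, although the search makes about $f^2/2$ adaptive and exact queries to the hold-out set, and we prove that this exponent cannot be lowered. With the same learner and the same criterion, the greedy heuristic can therefore tolerate nearly $m^2$ irrelevant features given $m$ examples, while exact optimization tolerates only $O(m)$.

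## 1 Introduction

A wrapper [John et al., 1994] selects features by training a learning algorithm on many feature subsets and keeping the subset with the lowest hold-out error. The basic guarantee for this method is due to [Ng, 1998]: with $f$ features and $n$ hold-out examples, comparing all $2^f$ subsets costs $O(\sqrt{f/n})$ in error. Ng gave a different algorithm, ORDERED-FS, for which the dependence on $f$ is logarithmic. Both results are upper bounds, and they leave two questions about the ordinary wrapper.

The first question is: *Does the wrapper really need linearly many examples?* Its $2^f$ hypotheses share one training set and only $f$ features, so they might be similar enough to make a union bound very wasteful. Ng expected the bound to be attained by learners that behave like hash functions, and asked whether natural learners do better. He conjectured a cost of $\sqrt{f^\alpha/n}$, and reported modeling assumptions that point both to $\alpha=1$ and to $\alpha<1$. Linear lower bounds have since been proved for rotationally invariant learners [Ng, 2004, Warmuth et al., 2024, Ghosh et al., 2026]. They do not apply to a wrapper around such a learner, because choosing a subset of features breaks the invariance. Particular screening and voting procedures are also known to overfit at the rate $\sqrt{f/n}$ [Freedman, 1983, Dwork et al., 2015, Blum and Hardt, 2015]. We give a lower bound that applies to an arbitrary learner. If its hypotheses depend substantially on $s$ features, then exhaustive search overfits by order $\sqrt{s/n}$, however stable the learner is.

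The second question is: *What happens under the search heuristics that are actually run?* These are usually viewed as approximations to exhaustive search. Yet experiments have repeatedly found that more search need not help, and can hurt [Quinlan and Cameron-Jones, 1995, Reunanen, 2003], and [Ng, 1998] notes this as an effect that his bounds do not capture. Uniform convergence over feature subsets [Ng, 1998, Fraiman and Li, 2022] cannot distinguish one search from another. We show that the search can change the exponent. For additive learners, forward search run through all $f$ features needs only about $\sqrt f$ examples, and for a simple voting learner it needs that many.

Noise-adding mechanisms give a similar quadratic gain in the number of adaptive queries [Dwork et al., 2015, Bassily et al., 2016]. Other improvements are known when small gains are withheld from the analyst [Blum and Hardt, 2015], when the analyst discounts information over time [Zrnic and Hardt, 2019], or when the possible queries have a small cover [Mania et al., 2019]. Forward search sees exact errors, keeps every feature it has chosen, and can reach every subset. What protects it is that each choice looks only at the few hold-out examples near the current decision boundary.

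## 2 Preliminaries

### 2.1 Feature selection

Inputs are $x=(x_1,\dots,x_f)$ and labels are $\pm1$. The target $c$ depends on a set $R$ of $r$ relevant features. The other features are *irrelevant*, which here means that they are independent of each other and of $x|_R$. The observed label $y$ is $c(x)$, flipped independently with probability $\eta<1/2$. We call the labels *balanced* if $\Pr[y=1]=1/2$. We write

$$\varepsilon(h)=\Pr[h(x)\ne c(x)],\qquad \varepsilon_\eta(h)=\Pr[h(x)\ne y]=\eta+(1-2\eta)\varepsilon(h).$$

For a feature set $J$, let $E_Jh$ be the conditional expectation of $h(x)$ given $x|_J$. Norms of functions are $L_2$ norms under the input distribution. The standard normal distribution function is $\Phi$, and $\mathrm{sign}(0)=1$. The constant $C$ may change from line to line, and we ignore integer rounding.

Besides standard concentration inequalities [Boucheron et al., 2013], we use two facts about independent variables. First, a square-integrable function of them is a sum of components $h^T$, indexed by sets $T$ of variables and lying in mutually orthogonal subspaces, with $E_Jh=\sum_{T\subseteq J}h^T$ [Efron and Stein, 1981]. Second, if $G$ is coordinatewise nondecreasing and $H$ is coordinatewise nonincreasing, then $E[GH]\le E[G]\,E[H]$ [Harris, 1960].

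### 2.2 The wrapper model

The $m$ examples are split into a training set $S'$ of size $(1-\gamma)m$ and a hold-out set $\{(x^i,y^i)\}_{i=1}^n$ of size $n=\gamma m$, where $\gamma\in(0,1)$ is fixed. For each feature set $F$, the learner $L$ produces a hypothesis $h_F=L(S'|_F)$ that depends only on $x|_F$. When we fix the training set, we also fix any internal randomness of $L$. Hold-out error is denoted by $\hat\varepsilon$. We compare two searches.

- STANDARD-WRAP [Ng, 1998] outputs any $h_F$ of smallest hold-out error.
- FORWARD-WRAP starts from $F_0=\emptyset$. At step $t=1,\dots,f$, it forms $F_t$ by adding the unused feature $j_t$ that gives the smallest hold-out error. Ties are broken by an ordering that may change with $t$ and is independent of the hold-out set. It outputs any $h_{F_t}$ of smallest hold-out error.

The output is denoted by $\hat h$. The sample complexity $m^*$ at accuracy $\epsilon$ is the least number such that $\Pr[\varepsilon(\hat h)\le\epsilon]\ge2/3$ for every $m\ge m^*$.

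A learner is *rotationally invariant* [Ng, 2004] if applying one orthogonal map to the training and test inputs leaves the joint distribution of its predictions unchanged. Examples are $L_2$-regularized logistic regression, support vector machines with the usual kernels, and Euclidean nearest neighbors.

A learner is *additive* if

$$h_F(x)=\mathrm{sign}\Big(b+\sum_{j\in F}\phi_j(x_j)\Big),$$

where $b$ and the $\phi_j$ are computed from $S'$ and do not depend on $F$. One example is the *mean classifier*, with $b=0$ and $\phi_j(u)=u\sum_{S'}yx_j$. Another, for features in $\{\pm1\}$, is VOTE, with $b=1/2$ and $\phi_j(u)=u\,\mathrm{sign}(\sum_{S'}yx_j)$. Votes of this kind are studied in [Helmbold and Long, 2012].

## 3 Main Results

### Lower bound for exhaustive search

The first theorem assumes nothing about how the hypotheses are produced. Its only requirement is that knowing $s$ features does not determine their predictions. The proof adds hold-out examples one at a time, as in the analysis of the binary perceptron in [Talagrand, 1999].

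**Theorem 1** *Fix the training set. Let $\mathcal A$ be a family consisting of at least half of the $k$-element sets of irrelevant features. Let $p=k/(f-r)$ and $s\ge1$.*

*(a) Suppose that the labels are balanced, that $p\le10^{-3}$, and that $\|E_Jh_F\|^2\le1-\kappa$ for all $F\in\mathcal A$ and $|J|\le s$. Then*

$$E\min_{F\in\mathcal A}\hat\varepsilon(h_F)\le\frac12-\frac1{48}\min\Big\{\kappa,\sqrt{\frac{\kappa s\log(1/p)}{n}}\Big\}.\tag{1}$$

*(b) For all $\beta,\zeta\in(0,1)$ there is a $C$ with the following property. Suppose that $\Pr[\,|E_Jh_F|>1-\beta\,]\le\zeta$ for all $F\in\mathcal A$ and $|J|\le s$. If $p\le1/C$ and $s\log(1/p)\ge Cn$, then $E\min_{F\in\mathcal A}\hat\varepsilon(h_F)\le4\zeta$.*

**Proof:** Let $\pi_0$ be uniform on $\mathcal A$, and let $\pi$ be any distribution on $\mathcal A$. Fix $q\in(p,1)$, and put

$$J=\{j:\pi(j\in F)>q\},\qquad \bar h=E_\pi h_F.$$

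For a uniformly random $k$-set $F$ of irrelevant features, comparison with sampling with replacement [Hoeffding, 1963] gives $\log Ee^{u|F\cap J|}\le|J|p(e^u-1)$. Taking $e^u=q/p$ in the variational formula for relative entropy yields $\mathrm{KL}(\pi\|\pi_0)+\log2\ge|J|\,q\log(q/(ep))$. Hence

$$|J|\le s\quad\text{whenever}\quad \mathrm{KL}(\pi\|\pi_0)\le D:=sq\log\frac{q}{ep}-\log2.\tag{2}$$

The component $h_F^T$ vanishes unless $T\subseteq F$. If $T\not\subseteq J$, that event has $\pi$-probability at most $q$, so Cauchy–Schwarz gives $\|E_\pi h_F^T\|^2\le qE_\pi\|h_F^T\|^2$. Summing over these $T$,

$$\|\bar h-E_J\bar h\|^2\le q\,E_\pi\big[1-\|E_Jh_F\|^2\big].\tag{3}$$

For $\lambda>0$, define

$$H_i(F)=\sum_{l\le i}y^lh_F(x^l),\qquad Z_i=E_{\pi_0}e^{\lambda H_i},\qquad \pi_i=\pi_0e^{\lambda H_i}/Z_i,$$

and let $\bar h_i=E_{\pi_i}h_F$. Then

$$Z_{i+1}/Z_i=\cosh\lambda+y^{i+1}\bar h_i(x^{i+1})\sinh\lambda.\tag{4}$$

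Let $M=E\max_{F\in\mathcal A}H_n(F)$. The quantity to be bounded is $1/2-M/(2n)$, and $\lambda M\ge E\log Z_n$.

(a) Take $q=1/2$, so that $D\ge(s/4)\log(1/p)$. The label is uniform and independent of the irrelevant features. Averaging the logarithm of (4) over it gives

$$\tfrac12\log\big(1+(1-\bar h_i^2)\sinh^2\lambda\big)\ge(1-\bar h_i^2)\log\cosh\lambda.$$

In particular $E\log Z_i\ge0$. Since $\max_FH_i(F)$ is a submartingale,

$$E\,\mathrm{KL}(\pi_i\|\pi_0)=\lambda E\,E_{\pi_i}H_i-E\log Z_i\le\lambda M.$$

Set $\lambda=\min\{1,\sqrt{D/(\kappa n)}\}$. If $\lambda M\ge D/2$, then $M\ge n\kappa\lambda/2$. Otherwise, each $\pi_i$ meets the condition in (2) with probability at least $1/2$. When it does, (3) and Jensen's inequality give $\|\bar h_i\|^2\le1-\kappa/2$. Therefore

$$\lambda M\ge\frac{n\kappa}4\log\cosh\lambda\ge \frac{n\kappa\lambda^2}{12}.$$

In both cases $M\ge n\kappa\lambda/12$, which gives (1).

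(b) Take $q=\beta^2\zeta/16$ and $\lambda=\log(8/\beta)/(2\zeta)$. For large $C$ we always have $\mathrm{KL}(\pi_i\|\pi_0)\le2\lambda n\le D$, so (2) applies to $\pi_i$. By Markov's inequality, outside a set of inputs of probability $2\zeta$, at least half of the mass of $\pi_i$ satisfies $|E_Jh_F|\le1-\beta$. At such inputs $|E_J\bar h_i|\le1-\beta/2$. By (3) and Chebyshev's inequality, $|\bar h_i|\le1-\beta/4$ with probability at least $1-3\zeta$.

On this event the ratio (4) is at least $e^\lambda\beta/8$, and it is always at least $e^{-\lambda}$. Thus $E\log Z_n\ge n(\lambda-\log(8/\beta)-6\zeta\lambda)=n\lambda(1-8\zeta)$. $\square$

Every hypothesis in (1) has true error exactly $1/2$, so the whole gap is overfitting. The order of the bound cannot be improved in general. Consider a learner that votes with at most $k=f^\alpha$ of the features it is given, where $\alpha<1$, and with all of them when it is given $k$. It has at most $(2f+1)^k$ possible outputs, so a union bound matches (1) with $s=k/2$. Every exponent can thus be realized by a learner that discards features itself. For other learners, we obtain $\alpha=1$.

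**Theorem 2** *Fix the target and a noise rate $\eta\in(0,1/2)$, and let the irrelevant features be identically distributed. Suppose that one of the following holds for all large $m$, where $a,\kappa>0$ are constants.*

1. *Given any $k=am$ irrelevant features, $L$ returns with probability at least $0.9$ a hypothesis that disagrees with every function of $\kappa k$ features on a set of probability at least $\kappa$. The labels are balanced and $\eta>1/2-\kappa/48$.*
2. *The irrelevant features are standard Gaussian. $L$ returns a linear discriminant, and this is consistent with the training set whenever some linear discriminant is.*
3. *The irrelevant features are standard Gaussian and $L$ is rotationally invariant. Given any $k=am$ irrelevant features, it returns with probability at least $0.95$ a hypothesis that predicts each label with probability at least $\kappa$.*
4. *The irrelevant features are uniform on $\{\pm1\}$ and $L$ is* VOTE.

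*Then there are $C,\epsilon>0$ such that, for large $m$ and $Cm\le f\le2Cm$,* STANDARD-WRAP *has $\varepsilon(\hat h)>\epsilon$ with probability at least $3/4$, however it breaks ties. In particular, $m^*=\Omega(f)$.*

**Proof:** We first show that, for some $k$ and $s$ proportional to $m$, each $k$-set of irrelevant features satisfies the condition of Theorem 1 with probability at least $0.9$. We use part (a) in Case 1, and part (b) with $\zeta=\eta/8$ in the other cases.

*Case 1.* A hypothesis $h$ disagrees with $\mathrm{sign}(E_Jh)$ with probability $(1-E|E_Jh|)/2$. Hence $\|E_Jh\|^2\le E|E_Jh|\le1-\kappa$ for $|J|\le\kappa k$.

*Case 2.* Take $k=(1-\gamma)m$. The $k\times k$ matrix $X$ of training inputs is almost surely invertible, so $h=\mathrm{sign}(b+w\cdot x)$ is consistent. With probability $1-o(1)$, both labels occur and $\|X\|_{\rm op}\le3\sqrt k$.

For any unit vector $(b',v)$, the event $\{y(b'+v\cdot x)\le-1\}$ contains the event $\{yb'\le0,\ yv\cdot x\le-\|v\|\}$. Its probability is therefore at least $\eta\Phi(-1)\ge\eta/7$. Restrict $v$ to have at most $s=c_0k$ nonzero entries. By Sauer's lemma, these events then induce at most $e^{O(c_0\log(1/c_0))k}$ patterns on $2k$ points. For small enough $c_0$, the uniform convergence theorem [Vapnik and Chervonenkis, 1971] shows that, with probability $1-o(1)$, each of them contains at least $\eta k/14$ training examples.

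Apply this to the direction of $(b,w_J)$, where $|J|\le s$. On those examples, consistency forces $y\,w_{J^c}\cdot x\ge\|(b,w_J)\|$. Hence

$$\frac{\eta k}{14}\|(b,w_J)\|^2\le\|Xw_{J^c}\|^2\le9k\|w_{J^c}\|^2.$$

Since $h$ is not constant, $w_{J^c}\neq0$. Now $E_Jh=2\Phi(G)-1$, where $G=(b+w_J\cdot x)/\|w_{J^c}\|$ has $EG^2\le126/\eta$. Chebyshev's inequality gives the condition, with $\beta$ depending only on $\eta$.

*Case 3.* Expand $h$ in orthonormal Hermite polynomials, with coefficients $\hat h_\nu$. Let $h_d$ be its part of degree $d$, and put

$$Q=\sum_{d\ge1}\frac1d\,E[\nabla h_d\nabla h_d^{\top}].$$

This matrix is positive semidefinite, and $Q_{jj}=\sum_{\nu\ne0}(\nu_j/|\nu|)\hat h_\nu^2$. So $\mathrm{tr}\,Q\le1$ and $\mathrm{Var}(E_Jh)\le\sum_{j\in J}Q_{jj}$.

Rotating $h$ conjugates $Q$. The training inputs are Gaussian and independent of the labels, so the law of $Q$ is invariant under orthogonal conjugation. Hence

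$$EQ_{jj}^2=\frac{E[(\mathrm{tr}\,Q)^2+2\,\mathrm{tr}\,Q^2]}{k(k+2)}\le\frac3{k^2}.$$

With probability at least $0.95$ we have $\sum_jQ_{jj}^2\le60/k$, and then $\mathrm{Var}(E_Jh)\le\sqrt{60|J|/k}$ for every $J$. If also $|Eh|\le1-2\kappa$, Chebyshev's inequality gives the condition with $\beta=\kappa$ and $s=\kappa^4\zeta^2k/60$.

*Case 4.* Take $k=m$ and $s=k/2$. The sum of the votes in $J$ has absolute value at most $\sqrt{k/\zeta}$, except with probability $\zeta$. By the central limit theorem, the other votes then produce each outcome with probability bounded away from zero.

In every case, Markov's inequality shows that, with probability at least $0.8$, half of the $k$-sets satisfy the condition. Take $C$ large and apply Theorem 1. One hold-out example changes $\min_F\hat\varepsilon(h_F)$ by at most $1/n$, so this minimum is concentrated. Thus, for some constant $\Delta>0$, with probability at least $0.8-o(1)$,

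$$\hat\varepsilon(\hat h)\le\eta-2\Delta\qquad\text{and}\qquad\hat\varepsilon(c)\ge\eta-\Delta.$$

Then $\hat h$ differs from $c$ on at least $\Delta n$ hold-out examples. The probability that any $h_F$ with $\varepsilon(h_F)\le\epsilon$ does so is at most $2^f2^n\epsilon^{\Delta n}$. Since $f=O(n)$, this is $o(1)$ for a small enough constant $\epsilon$. $\square$

Case 2 includes every training-error minimizer over linear discriminants, even one that prefers the sparsest solution. It also covers the input distribution, the targets and the noise rate of the experiments in [Ng, 1998]. The $O(f)$ bound of that paper is therefore tight on its own example.

### Upper bound for forward search

Fix the training set of an additive learner. For irrelevant $j$, let $\sigma_j^2=E\phi_j(x_j)^2$. We assume that

$$E\phi_j(x_j)=0,\qquad|\phi_j|\le\tau\sigma_j,\qquad\text{the nonzero }\sigma_j\text{ are within a factor }K\text{ of each other},\tag{5}$$

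where $\tau,K\ge1$. Nothing is assumed about the relevant features.

**Theorem 3** *There is an absolute constant $C$ for which the following holds. Assume (5), let $\epsilon,\delta\in(0,1/2)$, and put $\Lambda=(r+1)\tau\epsilon^{-1}\log(2fK/\delta)$. If $n\ge\Lambda^C\sqrt f$, then with probability at least $1-\delta$ the path of* FORWARD-WRAP *satisfies*

$$\varepsilon_\eta(h_{F_t})\le\hat\varepsilon(h_{F_t})+\epsilon\qquad\text{for all }0\le t\le f,\tag{6}$$

*and its output satisfies*

$$\varepsilon_\eta(\hat h)\le\min_{0\le t\le f}\Big\{\varepsilon_\eta(h_{F_t})+O\Big(\sqrt{\frac{(t+1)\log(2f/\delta)}{n}}\Big)\Big\}+\epsilon.\tag{7}$$

Informally, after $t$ steps the hold-out margins have spread to order $\sqrt t$, so only about $n/\sqrt t$ predictions can change at the next step. The winning feature is biased on each of these examples by about $\sqrt{t^{1/2}/n}$. For a random walk that is biased only at the origin, the probability of ending positive shifts by about that same bias [Harrison and Shepp, 1981], so the gains of different steps do not add up.

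The difficulty is that every candidate has already been examined at all earlier steps, on other examples. The following lemma shows that having lost those comparisons can only count against it.

Call $z_j=(y^i\phi_j(x^i_j))_{i\le n}$ the *column* of feature $j$, and write $z_{ij}$ for its entries. Let $W_i(t)=y^ib+\sum_{j\in F_t}z_{ij}$ be the margin of example $i$. Whether the example is classified correctly is a nondecreasing function of its margin. For irrelevant $j$, put

$$B_{tj}=\{i:|W_i(t-1)|\le\tau\sigma_j\}.$$

The score of candidate $j$ at step $t$ depends only on its entries in $B_{tj}$. Write $B_t=B_{tj_t}$, with $B_t=\emptyset$ if $j_t$ is relevant.

**Lemma 4** *Fix $J\supseteq R$, and condition on the hold-out labels, the tie-breaking orders and the columns in $J$. Let $\mathcal F_t$ record the first $t$ selected features and their columns. For $j\notin J$, let $g_{tij}$ be a nondecreasing function that has mean zero under the law of $z_{ij}$ and takes values in an interval of length $d_{tj}$. Suppose that $g_{tij}$ and $d_{tj}$ are determined by $\mathcal F_{t-1}$, and set both to zero for $j\in J$. Write $d_t=d_{tj_t}$, and suppose that always $\sum_td_t^2\le D$. Then, for $\ell>0$, with probability at least $1-2f^2e^{-\ell}$, for all $k$,*

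$$\sum_{t\le k}\sum_{i\le n}g_{tij_t}(z_{ij_t})\le\sum_{t\le k}d_t\sqrt{\ell|B_t|}+\sqrt{\ell nD}.$$

*The same holds if the search starts from any fixed margins $W_i(0)$.*

**Proof:** Fix $t$ and $j\notin J$, and condition on all columns except $z_j$. Run the search with feature $j$ removed. This reduced run is independent of $z_j$, and it agrees with the real run until $j$ is selected. Compute $B_{tj}$, $g_{tij}$ and $d_{tj}$ from the reduced run.

By Hoeffding's inequality, $\sum_{i\in B_{tj}}g_{tij}(z_{ij})\le d_{tj}\sqrt{\ell|B_{tj}|}$, except with probability $e^{-\ell}$. A union bound over $t$ and $j$ handles the terms with $i\in B_t$.

For the other terms, condition also on the entries of $z_j$ in $B_{tj}$. The event $\{j_t=j\}$ says that $j$ loses to the winner of the reduced run at steps $1,\dots,t-1$, and does not lose at step $t$. The comparison at step $t$ is now determined. Losing the earlier comparisons is a decreasing event in the remaining entries of $z_j$, which are independent, while $Y_{tj}=\sum_{i\notin B_{tj}}g_{tij}(z_{ij})$ is nondecreasing in them. Harris's inequality and Hoeffding's lemma give, for $\lambda>0$,

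$$E\big[e^{\lambda Y_{tj}}\mathbf 1\{j_t=j\}\big]\le e^{\lambda^2nd_{tj}^2/8}\Pr[j_t=j].$$

On $\{j_t=j\}$, the history $\mathcal F_{t-1}$ is that of the reduced run. It follows that $E[e^{\lambda Y_{tj_t}}\mid\mathcal F_{t-1},j_t]\le e^{\lambda^2nd_t^2/8}$. The maximal inequality for nonnegative supermartingales now gives $\sum_{t\le k}Y_{tj_t}\le\ell/\lambda+\lambda nD/8$ for all $k$, except with probability $e^{-\ell}$. Take $\lambda=\sqrt{8\ell/(nD)}$. $\square$

**Proof of Theorem 3:** Rescale so that the nonzero $\sigma_j$ lie in $[1,K]$. Let $\rho=c_0(\epsilon/\tau)^2$, where $c_0$ is a small absolute constant. In this proof, $A\lesssim B$ means $A\le\Lambda^{O(1)}B$.

*Step 1: separating the large weights.* We use the critical-index decomposition of [Servedio, 2007]. Given $F$, repeatedly set aside its irrelevant feature of largest variance, for as long as that variance exceeds a fraction $\rho^4$ of the total irrelevant variance not yet set aside. This stops after at most $1+\rho^{-4}\log(fK^2)$ rounds. Let $J$ consist of $R$ and the features set aside, and let $V_F=\sum_{j\in F\setminus J}\sigma_j^2$. Then $|J|\lesssim1$, and $\sigma_j^2\le\rho^4V_F$ on $F\setminus J$.

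If $V_F=0$, then $h_F=h_{F\cap J}$, and (6) follows from Hoeffding's inequality and a union bound over small sets. Otherwise, choose a power $V$ of $1+\rho^2$ with $(1+\rho^2)^2\le V/V_F<(1+\rho^2)^3$. Then $1\le V\le4fK^2$ and

$$\rho^2V\le V-V_F\le3\rho^2V.\tag{8}$$

Put $J'=F\cap J$. The logarithm of the number of possible triples $(J,J',V)$ is $\lesssim1$. We may therefore fix a triple, apply Lemma 4 and Hoeffding's inequality with some $\ell\lesssim1$, and take a union bound over the triples.

Let $v_t=V-\sum_{j\in F_t\setminus J}\sigma_j^2$. Call $t$ *admissible* if $v_t\ge\rho^2V$ and $\sigma_j^2\le\rho^4V$ on $F_t\setminus J$. The admissible times form an initial segment, and each time $k$ is admissible for the triple of $F_k$. Call step $t$ *active* if it is admissible, $j_t\notin J$, and $\sigma_{j_t}>0$. This is determined by $\mathcal F_{t-1}$ and $j_t$.

Put $\beta_t=\sigma_{j_t}/\sqrt{v_t}$ at active steps, and $\beta_t=0$ otherwise. At active steps,

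$$\beta_*:=\frac1{2K\sqrt f}\le\beta_t\le\rho,\qquad \beta_t^2\le2\log\frac{v_{t-1}}{v_t}.$$

Consequently,

$$\sum_t\beta_t^2\le4\log(1/\rho),\qquad\sum_t\beta_t^3\le4\rho\log(1/\rho),\qquad\sum_t\beta_t\lesssim\sqrt f.\tag{9}$$

At an active step, let $z$ be a fresh draw from the law of $z_{ij}$, for $j=j_t$. Then, for every $w$,

$$\Big|E\,\Phi\Big(\frac{w+z}{\sqrt{v_t}}\Big)-\Phi\Big(\frac w{\sqrt{v_{t-1}}}\Big)\Big|\le C\tau\beta_t^3.\tag{10}$$

Indeed, the left side is zero for a Gaussian with the same mean and variance as $z$, and a third-order Taylor expansion bounds the difference.

*Step 2: few examples are near the boundary.* We claim that

$$A:=\sum_t\beta_t|B_t|\lesssim n.\tag{11}$$

As in Tanaka's formula for local time, we count visits to the boundary with a concave potential. Define $\psi$ on $[-1/2,1/2]$ by $\psi(0)=0$, $\psi'(1/2)=0$ and $\psi''(u)=-1/(|u|+\beta_*)$. It is concave, and $0\le\psi'\lesssim1$. At admissible times, put

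$$p_i(t)=\Phi\big(W_i(t)/\sqrt{v_t}\big)-1/2.$$

At an active step, let $P$ be the value that $p_i(t)$ would take with a fresh entry $z$. By Jensen's inequality and (10),

$$E\psi(P)\le\psi(EP)\le\psi(p_i(t-1))+C\tau\beta_t^3\|\psi'\|_\infty.$$

If $i\in B_t$, the argument of $\Phi$ in $P$ has absolute value at most $2\tau\beta_t\le1$. Then $|P|\le\tau\beta_t$ and $\mathrm{Var}\,P\ge\beta_t^2/C$, and $\psi''\le-1/(2\tau\beta_t)$ on $[-\tau\beta_t,\tau\beta_t]$. So for these $i$, the first inequality holds with an extra term $-\beta_t/(C\tau)$.

Apply Lemma 4 to the functions $\psi(P)-E\psi(P)$ at active steps, for which $d_t\lesssim\beta_t$. The increments of $\sum_i\psi(p_i(t))$ over the active steps telescope, apart from at most $|J|$ interruptions at which a feature of $J$ is added. Their sum is therefore at least $-(|J|+1)n\|\psi'\|_\infty$. Using (9) and Cauchy–Schwarz,

$$A\lesssim n+\sum_t\beta_t\sqrt{|B_t|}\lesssim n+\sqrt{A\sqrt f}.$$

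Hence $A\lesssim n+\sqrt f$, which proves (11). In turn,

$$\sum_t\beta_t\sqrt{|B_t|}\lesssim f^{1/4}\sqrt n.\tag{12}$$

*Step 3: comparing with the true error.* Let $o_i=y^ib+\sum_{j\in J'}z_{ij}$, and define

$$U(t)=\frac1n\sum_i\Phi\Bigg(\frac{o_i+\sum_{j\in F_t\setminus J}z_{ij}+\sqrt{\rho V}}{\sqrt{v_t}}\Bigg).$$

Among admissible times, $U$ changes only at active steps. Each summand is nondecreasing in the new entry and varies by at most $\tau\beta_t$. Lemma 4, (9), (10) and (12) give, for every admissible $k$,

$$U(k)\le U(0)+C\tau\rho\log(1/\rho)+\Lambda^{O(1)}f^{1/4}/\sqrt n.$$

Now let $(J,J',V)$ be the triple of $F=F_k$. By (8), every correctly classified example contributes at least $\Phi(1/\sqrt{3\rho})\ge1-3\rho$ to the sum in $U(k)$. Thus $1-\hat\varepsilon(h_F)\le U(k)+3\rho$.

For a fixed triple, the $o_i$ are i.i.d. So, uniformly over triples, $U(0)\le E\,\Phi(o/\sqrt V+\sqrt\rho)+\sqrt{\ell/n}$, where $o$ comes from a fresh example. By (8), this expectation is at most $E\,\Phi(o/\sqrt{V_F})+C\sqrt\rho$. By the Berry–Esseen theorem, applied conditionally on $y$ and $x|_J$, the quantity $E\,\Phi(o/\sqrt{V_F})$ is within $C\tau\rho^2$ of $1-\varepsilon_\eta(h_F)$. Altogether,

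$$\varepsilon_\eta(h_F)-\hat\varepsilon(h_F)\le C\tau\sqrt\rho+\Lambda^{O(1)}\sqrt{f^{1/2}/n}\le\epsilon.$$

This proves (6). Finally, $\hat\varepsilon(\hat h)\le\hat\varepsilon(h_{F_t})$ for every $t$. Hoeffding's inequality and a union bound over the at most $f^t$ sets of each size $t$ give (7). $\square$

Theorem 3 extends to linear scores on Gaussian irrelevant features. Conditioning each such feature on $|x_j|\le\sqrt{2\log(2nf/\delta)}$ changes the law of the hold-out set by at most $\delta$ in total variation, and each true error by at most $\delta/n$. For the mean classifier the irrelevant weights are themselves i.i.d. Gaussian, so $K\le(f/\delta)^{O(1)}$ with probability $1-\delta$. On the target $\mathrm{sign}(x_1)$ with Gaussian inputs and label noise, this learner therefore needs at most $\sqrt f\,\mathrm{polylog}\,f$ examples under forward search. By Case 3 of Theorem 2, it needs $\Omega(f)$ under exhaustive search.

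### Lower bound for forward search

We now show that the exponent $1/2$ is exact, and that forward search fails completely beyond it.

**Theorem 5** *Let $x$ be uniform on $\{\pm1\}^f$, let $c(x)=x_1$, and fix $\eta\in(0,1/2)$ and $\theta>0$. Run* FORWARD-WRAP *with* VOTE*, breaking ties at each step uniformly at random. There is an absolute constant $C$ such that, as $m\to\infty$:*

*(a) if $f\le m^2/\log^Cm$, then $\varepsilon(\hat h)\to0$ in probability;*

*(b) if $m^{2+\theta}\le f\le e^{o(m)}$, then $\varepsilon(\hat h)\to1/2$ in probability.*

**Proof:** In both cases, with probability $1-o(1)$, we have $h_{\{1\}}=c$ and feature 1 is selected first. Part (a) follows from (7) with $t=1$, $\tau=K=1$ and $\epsilon=\delta=1/\log m$.

For (b), we may force feature 1 to be selected first, and let $t$ count the later steps. The other $N=f-1$ columns are independent and uniform on $\{\pm1\}^n$. The margins are half-integers, and we condition on their initial values, which satisfy $|W_i(0)|\le3/2$. Here $B_t=\{i:|W_i(t-1)|=1/2\}$, and step $t$ selects an unused column with the largest sum over $B_t$. Put

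$$\omega=(f/n^2)^{1/12},\qquad k_0=f/\omega^4,\qquad k=f/\omega^2.$$

The number $\omega$ is at least a fixed positive power of $f$. In this proof, $\lesssim$ hides powers of $\log f$, and constants may depend on $\theta$. We show that the hold-out error at time $k$ tends to zero.

*Step 1: the unused columns.* Break ties by giving each column a fresh uniform priority in $[0,1]$ at each step, with the highest priority winning. Let $\mathcal G_t$ record the first $t$ winners, their columns and their winning priorities.

Let $\chi_t(z)$ be the probability that a column $z$ with a fresh priority would lose at step $t$. It equals $1$, the winning priority, or $0$, according as the sum of $z$ over $B_t$ is below, equal to, or above that of the winner. Put $q_t=\chi_1\cdots\chi_t$, and let $\bar q_t$ be its mean over the cube. The history constrains each unused column only to have lost at every step. So, given $\mathcal G_t$, the unused columns are independent, with density $q_t/\bar q_t$ relative to the uniform distribution.

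Given $\mathcal G_{t-1}$, the ratio $\bar q_t/\bar q_{t-1}$ is the quantile of the best of $N-t+1$ i.i.d. candidates. It is therefore distributed as the maximum of that many uniform variables. Hence $E\bar q_k=1-k/f$, and $\bar q_k\ge3/4$ with probability $1-o(1)$.

Let $-\mu_i(t)$ be the conditional mean of entry $i$ of an unused column. Since $q_t$ is nonincreasing, $\mu_i(t)\ge0$. The process

$$M_i(t)=W_i(t)-(N-t)\mu_i(t)=E[W_i(N)\mid\mathcal G_t]$$

is a martingale, and $M_i(t)\le W_i(t)$. We claim that, with probability $1-O(f^{-2})$, for all $i$ and all $t\le k$,

$$|W_i(t)|\le C\sqrt{f\log f},\qquad\mu_i(t)\le\iota:=C\sqrt{(\log f)/f}.\tag{13}$$

Hoeffding's inequality, applied to $W_i(N)$ both unconditionally and given $\mathcal G_t$, bounds $|M_i(t)|$ by $C\sqrt{f\log f}$. This bounds $W_i(t)$ from below. When $i\notin B_t$, the selection ignores row $i$, so the increment of $W_i$ has nonpositive conditional mean by the monotonicity of $q_{t-1}$. Azuma's inequality for these increments, over all time intervals, bounds $W_i(t)$ from above. The bound on $\mu_i(t)$ follows from the definition of $M_i(t)$.

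*Step 2: at most steps, $B_t$ is empty.* Call a step *busy* if $B_t\ne\emptyset$, and let $T$ be the number of busy steps up to time $k$. Assume (13) and $\bar q_k\ge3/4$. Write $q=q_k$, and let $z^{(i)}$ be $z$ with entry $i$ set to $-1$. For uniform $z$,

$$I:=\sum_iE\big[q(z^{(i)})-q(z)\big]=\bar q_k\sum_i\mu_i(k)\le n\iota.$$

Averaging out one coordinate at a time gives $E|q-\bar q_k|\le I$. So the set $\{q\le1/2\}$ has measure at most $4I$.

Now fix $z$ with $q(z)>1/2$, and consider a busy step with $\chi_t(z)<1$. Then $z$ ties with the winner. The winner has an entry $+1$ in $B_t$, since otherwise $\bar q_t\le1/2$. So $z_i=1$ for some $i\in B_t$, and $\chi_t(z^{(i)})=1$. Assign the step to one such $i$.

Let $\Pi_i$ be the product of $\chi_t(z)$ over the steps assigned to $i$. Every $\chi_t$ is nonincreasing, so $\Pi_i\ge q(z)/q(z^{(i)})$. Therefore

$$\sum_{t\text{ busy}}\big(q_{t-1}(z)-q_t(z)\big)\le\sum_i(1-\Pi_i)\le2\sum_i\big(q(z^{(i)})-q(z)\big).$$

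On $\{q\le1/2\}$, the left side is at most 1. Averaging over $z$ gives

$$\sum_{t\text{ busy}}(\bar q_{t-1}-\bar q_t)\le6n\iota.$$

On the other hand, at each step $\bar q_t/\bar q_{t-1}\le1-1/(2f)$ with conditional probability at least $1/2$. By Azuma's inequality, with probability $1-o(1)$, this happens at $T/2-C\sqrt{f\log f}$ or more of the busy steps. Each of these contributes at least $3/(8f)$ to the last sum. Hence $T\lesssim n\sqrt f$.

*Step 3: the margins spread out.* For a half-integer $a$, let $L_a$ count the pairs $(i,t)$ with $t<k$ and $W_i(t)=a$. Let $L_*=\max_aL_a$. A fair $\pm1$ step from $w$ changes $\min(w,a)$ by $-1/2$ on average if $w=a$, and by zero otherwise. Apply Lemma 4 to this function, for each of the $O(f)$ possible levels $a$, and use (13). With probability $1-o(1)$,

$$L_*\lesssim n\sqrt f+\sum_{t\le k}\sqrt{|B_t|}\le n\sqrt f+\sqrt{2TL_*}.$$

So $L_*\lesssim n\sqrt f=k_0/\omega^2$. Put $\Xi(t)=\sum_i1/|W_i(t)|$. Then

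$$\sum_{t<k_0}\Xi(t)\le\sum_a\frac{L_a}{|a|}\lesssim \frac{k_0}{\omega^2}.$$

Let $t_0$ be the first time at which $\Xi(t)\le1/\omega$, capped at $k_0$. It follows that $\Xi(t_0)\le1/\omega$ with probability $1-o(1)$.

The negative margins at time $t_0$ are not too large. By the law of total variance and (13),

$$\mathrm{Var}\,M_i(k_0)=k_0+(N-k_0)E\mu_i(k_0)^2=O(k_0).$$

Write $w_-=\max(-w,0)$. Since $W_i\ge M_i$, optional stopping gives

$$E\,W_i(t_0)_-\le E|M_i(k_0)|=O(\sqrt{k_0}).\tag{14}$$

*Step 4: the errors disappear.* Fix an integer $d$ with $\omega^d\ge f^2$. Call a step $t\in(t_0,k]$ *regular* if $|B_t|<d$ and $\max_i\mu_i(t-1)\le\iota$. By monotonicity, every Fourier coefficient of $q_{t-1}/\bar q_{t-1}$ that involves coordinate $i$ has absolute value at most $\mu_i(t-1)$. So at a regular step, any $2d$ entries of an unused column are uniform up to a factor $1\pm O(\iota)$.

In particular, some unused column equals $+1$ throughout $B_t$, except with probability $e^{-\Omega(f)}$. We condition each regular transition on this event, which changes the law of the process by $o(1)$ in total variation. The winner then has the law of an unused column conditioned to be $+1$ on $B_t$.

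Define the *ideal walk* on the half-integers to take fair $\pm1$ steps, except that from $\pm1/2$ it always moves up. Condition on $\mathcal G_{t_0}$, and fix a set of at most $d$ rows. At regular steps, their joint transition probabilities given the whole history are those of independent ideal walks, up to a factor $1\pm O(\iota)$. From the first irregular step on, continue these rows as ideal walks.

The logarithm of the product of these factors has increments $O(\iota)$, with conditional means $O(\iota^2)$. Since $k\iota^2=O(\omega^{-2}\log f)$, Azuma's inequality shows that the product is at most 2, except with probability $\xi=e^{-\Omega(\omega^2/\log f)}$. Thus every event $\mathcal E$ concerning these rows satisfies

$$\Pr[\mathcal E]\le2\Pr\nolimits_{\rm ideal}[\mathcal E]+\xi.\tag{15}$$

For an ideal walk, $|W|-1/2$ is a reflected simple random walk with at most one pause, and a positive walk stays positive. Standard estimates for simple random walk give two facts about an ideal walk started at $w$:

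- At any given time, it is at $\pm1/2$ with probability at most $C/|w|$.
- After $k/2$ or more steps, it is negative with probability at most $Cw_-/\sqrt k$.

Suppose $\Xi(t_0)\le1/\omega$. If the first irregular step has $|B_t|\ge d$, then some $d$ rows are at $\pm1/2$ together. By (15) and a union bound over times and sets of rows, this has probability at most

$$k\big(2(C/\omega)^d+n^d\xi\big)=o(1).$$

Together with (13), this shows that all steps in $(t_0,k]$ are regular with probability $1-o(1)$. Now (15) for a single row, and (14), give

$$\Pr[W_i(k)<0]\le O\big(\sqrt{k_0/k}\big)+o(1)=o(1),$$

uniformly in $i$. Hence $\hat\varepsilon(\hat h)\to0$ in probability.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$, every set of at most $\eta^2n/(8\log f)$ features has hold-out error at least $\eta/2$. The size of the selected set therefore tends to infinity. A vote over $s$ independent signs agrees with $x_1$ with probability $1/2+O(s^{-1/2})$, and (b) follows. $\square$

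The table gives the resulting sample complexities for the problem of Theorem 5, at a small fixed accuracy $\epsilon$. The upper bounds in the first and last rows follow from the arguments of [Ng, 1998].

| algorithm | $m^*$ |
|---|---|
| STANDARD-WRAP | $\Theta(f)$ |
| FORWARD-WRAP | $f^{1/2+o(1)}$ |
| ORDERED-FS | $O(\log f)$ |

## 4 Discussion and Conclusions

Under exhaustive search, similarity between the hypotheses does not rescue the wrapper. A learner that spreads its dependence over many features produces, on different subsets, enough different hypotheses to fit the hold-out noise. The gap between STANDARD-WRAP and ORDERED-FS, previously a gap between two upper bounds, is thus an exponential separation.

A fractional exponent does occur, and the search is what produces it. When $m\ll f\ll m^2/\mathrm{polylog}\,m$, the problem of Theorem 5 has subsets of pure noise with almost no hold-out error. Forward search does not find them, and it returns an accurate classifier. Judging a heuristic by how nearly it minimizes hold-out error can therefore rank algorithms in the wrong order. The protection also depends on ranking candidates by classification error. Admitting features according to their hold-out correlation with the label uses every example at every step, and already overfits when $f$ is of order $m$ [Blum and Hardt, 2015].

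Our results have several limits. Theorem 2 uses label noise, and its error level $\epsilon$ is a small constant. Theorem 3 requires independent irrelevant features and a centered additive learner. Theorem 5 concerns a search that is run to the end, since a cap or a penalty on the subset size restores a logarithmic bound. All the results use a single hold-out split. We do not know whether the exponent $1/2$ persists for beam search, for cross-validation, or for learners such as logistic regression that refit all their weights at each step.

## References

[Bassily et al., 2016] Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. In *Proceedings of STOC*.

[Blum and Hardt, 2015] Blum, A. and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. In *Proceedings of ICML*.

[Boucheron et al., 2013] Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

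[Dwork et al., 2015] Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. In *Proceedings of STOC*.

[Efron and Stein, 1981] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics*, 9:586–596.

[Fraiman and Li, 2022] Fraiman, N. and Li, Z. (2022). Beam search for feature selection. arXiv:2203.04350.

[Freedman, 1983] Freedman, D. A. (1983). A note on screening regression equations. *The American Statistician*, 37:152–155.

[Ghosh et al., 2026] Ghosh, A., Yu, B., Warmuth, M., and Bartlett, P. (2026). Hard labels sampled from sparse targets mislead rotation invariant algorithms. arXiv:2603.20967.

[Harris, 1960] Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20.

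[Harrison and Shepp, 1981] Harrison, J. M. and Shepp, L. A. (1981). On skew Brownian motion. *Annals of Probability*, 9:309–313.

[Helmbold and Long, 2012] Helmbold, D. P. and Long, P. M. (2012). On the necessity of irrelevant variables. *Journal of Machine Learning Research*, 13:2145–2170.

[Hoeffding, 1963] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

[John et al., 1994] John, G., Kohavi, R., and Pfleger, K. (1994). Irrelevant features and the subset selection problem. In *Proceedings of ICML*.

[Mania et al., 2019] Mania, H., Miller, J., Schmidt, L., Hardt, M., and Recht, B. (2019). Model similarity mitigates test set overuse. arXiv:1905.12580.

[Ng, 1998] Ng, A. Y. (1998). On feature selection: Learning with exponentially many irrelevant features as training examples. In *Proceedings of ICML*.

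[Ng, 2004] Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *Proceedings of ICML*.

[Quinlan and Cameron-Jones, 1995] Quinlan, J. R. and Cameron-Jones, R. M. (1995). Oversearching and layered search in empirical learning. In *Proceedings of IJCAI*.

[Reunanen, 2003] Reunanen, J. (2003). Overfitting in making comparisons between variable selection methods. *Journal of Machine Learning Research*, 3:1371–1382.

[Servedio, 2007] Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16:180–209.

[Talagrand, 1999] Talagrand, M. (1999). Intersecting random half cubes. *Random Structures and Algorithms*, 15:436–449.

[Vapnik and Chervonenkis, 1971] Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16:264–280.

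[Warmuth et al., 2024] Warmuth, M. K., Kotłowski, W., Jones, M., and Amid, E. (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

[Zrnic and Hardt, 2019] Zrnic, T. and Hardt, M. (2019). Natural analysts in adaptive data analysis. arXiv:1901.11143.
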